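\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\bome}{\boldsymbol{\Omega}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\balp}{\boldsymbol{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\newcommand{\startsupplement}{%
    \setcounter{section}{0}%
    \renewcommand{\thesection}{S.\arabic{section}}%
}

\begin{document}

\title{A Short Proof of Label Consistency in the\\ Heterogeneous Block Covariance Model}
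\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feature clustering aims to group the columns of a data matrix according to how they vary together. The heterogeneous block covariance model (HBCM) of Li, Zhao, Pan and Hao describes such groups while giving each feature its own signed loading. Their main theorem states that a variational estimator mislabels a vanishing fraction of the features. We give a short, self-contained proof of this theorem. The objective function is a penalized sum of squares, and comparing its values at two points bounds the misclassification rate deterministically. Markov's and Chebyshev's inequalities then finish the argument. No population objective, uniform convergence theorem or exponential tail bound is needed. The proof also gives a rate and removes two of the original assumptions: the growth condition linking the number of features to the sample size, and the boundedness of the latent normal variables.
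\end{abstract}

\section{Introduction}

Cluster analysis is most often applied to the samples in a dataset, but in areas such as genomics the objects to be grouped are the features. Two features then belong together when they are driven by a common source of variation, and the clusters have to be read from the covariance matrix.

Block covariance models provide a framework for this task. \citet{bunea2020model} studied exact recovery in the $G$-block covariance model, where the covariance of two distinct features depends only on their labels. \citet{li2024} proposed the heterogeneous block covariance model (HBCM), which multiplies this covariance by a signed loading for each feature, much as the degree-corrected stochastic block model does for networks \citep{karrer2011}. Their main result \citep[Theorem~2]{li2024} is the label consistency of a variational estimator when the sample size $N$ and the number of features $P$ diverge with $\log(P)/N\to0$.

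The consistency of variational estimators has also been studied for the stochastic block model \citep{celisse2012}, the degree-corrected latent block model \citep{zhao2024} and node popularity models \citep{karki2025}. The usual plan is to introduce a population objective, show that its maximizer is well separated, and show that the sample objective converges to it uniformly. The proof of \citet{li2024}, which is the only earlier proof of their theorem that we know of, follows this plan. It uses a sub-exponential tail bound for the loadings (their Proposition~3), a study of the population maximizer (Proposition~4), and a two-case separation argument with a chi-squared tail bound (Proposition~5). Uniform convergence (Proposition~6) is then obtained by splitting a cross term into three parts, reducing to extreme points, and taking union bounds over as many as $2^{N+P}$ configurations.

We treat the estimator as a least squares estimator and compare it with a single reference point. The ingredients of this approach are known. The comparison is the ``basic inequality'' of least squares theory \citep{vandegeer2000}. In panel data models, the resulting cross term has been controlled by the Cauchy--Schwarz inequality and moment bounds \citep{bai2009,bonhomme2015} and by the spectral norm of the errors \citep{moon2015}. The analysis of a K-means-type estimator by \citet{bonhomme2015} is the closest to ours in method. Passing from distances between centers to a count of mislabeled objects is standard in spectral clustering; see \citet[Lemma~5.3]{lei2015} and \citet[Theorem~6.1]{valimaa2025}. From \citet{li2024} we take the connection with K-means, which they use for the population objective, and the choice of variational variances $1/P$ at the reference point. Our proof invokes no result from these works.

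The contribution of this paper is two-fold. Firstly, we reduce the consistency theorem to one deterministic inequality and four elementary estimates. Secondly, the shorter argument proves more. It needs the loadings to be accurate only on average, so the condition $\log(P)/N\to0$ disappears and a rate is obtained. It also dispenses with the assumption that the latent normal variables lie in the box over which their variational means are optimized.

\section{Methodology}
\subsection{Model description}

Let $\M X=[X_{ij}]$ be the $N\times P$ data matrix. The indices $i$ and $j$ run over samples and features, and $k,l\in[K]=\{1,\dots,K\}$ run over communities, where $K\ge2$ is fixed. We write $\M A_{\cdot j}$ for column $j$ of a matrix $\M A$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ denotes the Frobenius norm. All probabilities are conditional on the true labels $\V c^*\in[K]^P$.

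The HBCM states that
\begin{equation}\label{eq:model}
X_{ij}=\lambda_j^*\alpha^*_{ic_j^*}+Z_{ij},\qquad
\balp_i^*=(\alpha^*_{i1},\dots,\alpha^*_{iK})^\top\sim N(\V0,\bome^*),\qquad
Z_{ij}\sim N(0,\sigma_j^{*2}),
\end{equation}
where all the $\balp_i^*$ and $Z_{ij}$ are independent. Put $\bome^*=[\omega^*_{kl}]$, $\balp^*=[\alpha^*_{ik}]_{N\times K}$ and $\M Z=[Z_{ij}]_{N\times P}$.

A scale factor for each community can be moved between the loadings and the latent variables without changing $\M X$. \citet{li2024} state their theorem in terms of canonical parameters. Starting from any representation $(\blam,\bome)$, these are defined by $\lambda_j^*=P^{-1}\sum_{j'}\lambda_j\lambda_{j'}\omega_{c^*_jc^*_{j'}}$ and $\lambda_j^*\lambda_{j'}^*\omega^*_{c^*_jc^*_{j'}}=\lambda_j\lambda_{j'}\omega_{c^*_jc^*_{j'}}$. We use the same normalization, so that
\begin{equation}\label{eq:canonical}
\lambda_j^*=\frac1P\sum_{j'=1}^P\lambda_j^*\lambda_{j'}^*\omega^*_{c^*_jc^*_{j'}},\qquad j=1,\dots,P.
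\end{equation}

\subsection{Variational estimator}\label{sec:estimator}

We now recall the estimator in their theorem. The loadings are estimated by moments:
\[
\hat\lambda_j=\frac1N\sum_{i=1}^NX_{ij}\bar X_i,\qquad \bar X_i=\frac1P\sum_{j'=1}^PX_{ij'}.
\]
The variational distribution of the labels is a $P\times K$ matrix $\V q=[q_{jk}]$ whose rows $\V q_j$ are probability vectors. That of the $i$-th latent vector is $N(\V\mu_i,\M V_i)$, with density $g_i$. Write $\V\mu=[\mu_{ik}]_{N\times K}$, and let $v_{i1}^2,\dots,v_{iK}^2$ be the diagonal entries of $\M V_i\succ0$. For $\theta=(\V q,\V\mu,\{\M V_i\},\V\pi,\bome)$, the objective function is
\begin{align*}
\hat J(\theta)={}&\sum_{i,j,k}q_{jk}\Big(\hat\lambda_jX_{ij}\mu_{ik}-\frac12\hat\lambda_j^2(\mu_{ik}^2+v_{ik}^2)\Big)+\sum_{j,k}q_{jk}(\log\pi_k-\log q_{jk})\\
&-\sum_{i}\Big(\frac12\log|\bome|+\frac12\Tr\big((\V\mu_i\V\mu_i^\top+\M V_i)\bome^{-1}\big)+\int g_i\log g_i\Big).
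\end{align*}
We call $\theta$ feasible if $\V\pi$ is a probability vector with entries in $[\pi_{\min},\pi_{\max}]$, $\bome$ is symmetric with eigenvalues in $[\rho_1,\rho_2]$, $|\mu_{ik}|\le B_1$, and $v_{ik}^2\le B_2$. Here $\pi_{\min},\pi_{\max},\rho_1,\rho_2$ and $B_2$ are positive constants. The bound $B_1$ may be constant, depend on $(N,P)$, or be infinite, as long as $B_1\ge b$ for a constant $b>0$. The estimator $\hat\theta=(\hat{\V q},\hat{\V\mu},\dots)$ is any feasible maximizer of $\hat J$.

Completing the square in the first sum gives
\begin{equation}\label{eq:split}
\hat J(\theta)=\text{const}-\tfrac12Q(\theta)-H(\theta),
\end{equation}
where the constant does not depend on $\theta$ and
\begin{align*}
Q(\theta)&=\sum_{j,k}q_{jk}\|\M X_{\cdot j}-\hat\lambda_j\V\mu_{\cdot k}\|^2,\\
H(\theta)&=\frac12\sum_{i,j,k}q_{jk}\hat\lambda_j^2v_{ik}^2+\sum_j\KL(\V q_j\,\|\,\V\pi)+\sum_i\KL\big(N(\V\mu_i,\M V_i)\,\|\,N(\V0,\bome)\big).
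\end{align*}
As usual in variational inference \citep{blei2017}, each log-prior term has been combined with the matching entropy into a Kullback--Leibler divergence. In particular, $H\ge0$.

\section{Theory}
\subsection{A Deterministic Bound}\label{sec:det}

We begin with the loss function and the assumptions, both of which come from \citet{li2024}.

\begin{definition}[Misclassification rate]
For a map $t:[K]\to[K]$, let
\[
m(\V q,t)=\frac1P\sum_{j,k}q_{jk}\,1\big(c_j^*\ne t(k)\big).
\]
The misclassification rate $\Err(\V q)$ is the minimum of $m(\V q,t)$ over permutations $t$.
\end{definition}

For a permutation $t$, the number $m(\V q,t)$ is one minus the trace of the soft confusion matrix $[P^{-1}\sum_jq_{jk}1(c_j^*=t(l))]_{K\times K}$. Hence $\Err(\hat{\V q})$ is exactly the quantity in their Theorem~2.

\begin{condition}\label{cond}
There are positive constants $\gamma_1,\gamma_2,M$ and $B_3$, not depending on $(N,P)$, such that
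\begin{itemize}
\item[(a)] $\gamma_1\le|\lambda_j^*|\le\gamma_2$, $\sigma_j^{*2}\le M$ and $|\omega^*_{kl}|\le M$ for all $j,k,l$;
\item[(b)] $\omega^*_{kk}+\omega^*_{ll}-2\omega^*_{kl}\ge B_3$ for all $k\ne l$;
\item[(c)] the proportions $\pi_k^*=P^{-1}\sum_j1(c_j^*=k)$ lie in $[\pi_{\min},\pi_{\max}]$.
\end{itemize}
\end{condition}

We would like to compare $\hat\theta$ with the truth, but $\balp^*$ need not be a feasible value of $\V\mu$. We therefore let $\V a=[a_{ik}]_{N\times K}$, where $a_{ik}$ is the point of $[-B_1,B_1]$ nearest to $\alpha^*_{ik}$, and define the reference point $\theta_0$ by
\[
q_{jk}=1(c_j^*=k),\qquad \V\mu=\V a,\qquad \M V_i=\M I_K/P,\qquad \V\pi=\V\pi^*,\qquad \bome=\rho_1\M I_K.
\]
This point is feasible once $P\ge1/B_2$. Define the separation $d$ and the $N\times P$ residual matrix $\M U$ by
\[
d=\min_{k\ne l}\|\V a_{\cdot k}-\V a_{\cdot l}\|,\qquad \M U_{\cdot j}=\M X_{\cdot j}-\hat\lambda_j\balp^*_{\cdot c_j^*}.
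\]
The first proposition holds for every realization of the data.

\begin{proposition}\label{prop:det}
Under Condition~\ref{cond}, if $P\ge1/B_2$ and $d>0$, then
\[
\Err(\hat{\V q})\le\frac{2}{\pi_{\min}\gamma_1^2P}\left(\frac{16\big(K^2\|\M U\|^2+H(\theta_0)\big)}{d^2}+\|\hat\blam-\blam^*\|^2\right).
\]
\end{proposition}

\subsection{Asymptotic Properties}\label{sec:asy}

None of the four random quantities on the right-hand side involves the maximizer, so each can be estimated directly.

\begin{proposition}\label{prop:size}
Under Condition~\ref{cond}, as $N,P\to\infty$,
\begin{itemize}
\item[(i)] $\|\hat\blam-\blam^*\|^2=O_p(P/N+1/P)$;
\item[(ii)] $\|\M U\|^2=O_p(N+P\sqrt N)$;
\item[(iii)] $H(\theta_0)=O_p(P+N\log P)$;
\item[(iv)] $\Prob(d^2\ge\kappa N)\to1$ for a constant $\kappa>0$.
\end{itemize}
\end{proposition}

Substituting these orders into Proposition~\ref{prop:det} yields the main result.

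\begin{theorem}\label{thm:main}
Under Condition~\ref{cond}, as $N,P\to\infty$ at any relative speed,
\[
\Err(\hat{\V q})=O_p\left(\frac1{\sqrt N}+\frac{\log P}{P}\right).
\]
In particular, $\Prob\big(\Err(\hat{\V q})\ge\epsilon\mid\V c^*\big)\to0$ for every $\epsilon>0$.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~2 of \citet{li2024}. Their hypotheses are Condition~\ref{cond} together with $\log(P)/N\to0$ and $|\alpha^*_{ik}|\le B_1$. (Their bound on $\omega_{kl}$ is printed without a star. The proof of their Proposition~6 uses it as a bound on the covariance of $\balp_i^*$, which is how it appears in (a).)

\begin{remark}
For fixed $B_1$, the event $\max_{i,k}|\alpha^*_{ik}|\le B_1$ has probability tending to zero under \eqref{eq:model}, so it is useful to be free of this hypothesis. One could instead secure it by letting $B_1$ grow, which Theorem~\ref{thm:main} allows. One could also replace the normal law of $\balp_i^*$ by a centered law on a fixed box $[-B_1,B_1]^K$, such as a truncated normal, with $\bome^*$ denoting its covariance. The theorem holds in that case too. Indeed, the proofs of (i)--(iii) use normality only to bound fourth moments. For (iv), we then have $\V a=\balp^*$, so $\|\V a_{\cdot k}-\V a_{\cdot l}\|^2/N$ has mean at least $B_3$ and variance $O(1/N)$, and Chebyshev's inequality applies.
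\end{remark}

\section{Discussion}

We have derived the label consistency of the variational estimator in the HBCM from the single inequality $\hat J(\hat\theta)\ge\hat J(\theta_0)$. Two observations keep the argument short. Firstly, the penalty $H$ is nonnegative, so it can be discarded at the unknown maximizer and has to be evaluated only at $\theta_0$. Secondly, the residuals enter each cell of the confusion matrix through one bilinear form. The spectral norm of $\M U$ bounds this form for all labels and means at once, which replaces the uniform convergence argument.

The rate can be sharpened at the price of one outside result. An $N\times P$ matrix of independent standard normal entries has expected spectral norm at most $\sqrt N+\sqrt P$ \citep[Theorem~II.13]{davidson2001}. Using this to bound $\|\M Z\|$ in the proof of (ii) gives $\|\M U\|^2=O_p(N+P)$, and hence $\Err(\hat{\V q})=O_p(1/N+\log(P)/P)$.

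Like the original theorem, Theorem~\ref{thm:main} concerns a global maximizer of $\hat J$, with the loadings fixed at their moment estimates. It does not address the iterates of the variational EM algorithm, which also updates the loadings and the noise variances. Their analysis is a natural direction for future work.

\section*{Supplemental Materials}
\startsupplement

\section{Proofs in Section \ref{sec:det}}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
For $k,l\in[K]$, let
\[
\V\Delta_{kl}=\hat{\V\mu}_{\cdot k}-\V a_{\cdot l},\qquad W_{kl}=\sum_{j:\,c_j^*=l}\hat q_{jk}\hat\lambda_j^2 .
\]

We first bound $\sum_{k,l}W_{kl}\|\V\Delta_{kl}\|^2$. Fix $k$ and $l$. If $c_j^*=l$, expanding the square gives
\[
\|\M X_{\cdot j}-\hat\lambda_j\hat{\V\mu}_{\cdot k}\|^2-\|\M X_{\cdot j}-\hat\lambda_j\V a_{\cdot l}\|^2
=\hat\lambda_j^2\|\V\Delta_{kl}\|^2-2\hat\lambda_j\V\Delta_{kl}^\top\M U_{\cdot j}+2\hat\lambda_j^2\V\Delta_{kl}^\top(\V a_{\cdot l}-\balp^*_{\cdot l}).
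\]
The last term is nonnegative, because $a_{il}$ lies between $\alpha^*_{il}$ and $\hat\mu_{ik}\in[-B_1,B_1]$ for every $i$. Drop this term, multiply by $\hat q_{jk}$, and sum over the $j$ with $c_j^*=l$. The vector $\V w$ with entries $w_j=\hat q_{jk}\hat\lambda_j1(c_j^*=l)$ satisfies $\|\V w\|^2\le W_{kl}$, since $\hat q_{jk}^2\le\hat q_{jk}$. The sum is therefore at least
\begin{align*}
W_{kl}\|\V\Delta_{kl}\|^2-2\V\Delta_{kl}^\top\M U\V w
&\ge W_{kl}\|\V\Delta_{kl}\|^2-2\|\M U\|\sqrt{W_{kl}}\,\|\V\Delta_{kl}\|\\
&\ge\tfrac12W_{kl}\|\V\Delta_{kl}\|^2-2\|\M U\|^2 .
\end{align*}
Adding over $k$ and $l$, and using $\sum_k\hat q_{jk}=1$, we obtain the first inequality in
\begin{equation}\label{eq:basic}
\frac12\sum_{k,l}W_{kl}\|\V\Delta_{kl}\|^2-2K^2\|\M U\|^2\le Q(\hat\theta)-Q(\theta_0)\le2H(\theta_0).
\end{equation}
The second follows from \eqref{eq:split}, $\hat J(\hat\theta)\ge\hat J(\theta_0)$ and $H(\hat\theta)\ge0$.

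We now pass to the labels. Let $t(k)$ be an index $l$ that minimizes $\|\V\Delta_{kl}\|$. By the triangle inequality, $\|\V\Delta_{kl}\|\ge d/2$ for every $l\ne t(k)$. Hence \eqref{eq:basic} gives
\[
\sum_k\sum_{l\ne t(k)}W_{kl}\le\frac{16\big(K^2\|\M U\|^2+H(\theta_0)\big)}{d^2}.
\]
Next, multiply $\gamma_1^2\le2\hat\lambda_j^2+2(\hat\lambda_j-\lambda_j^*)^2$ by $\hat q_{jk}$ and sum over the pairs $(j,k)$ with $c_j^*\ne t(k)$:
\[
\gamma_1^2P\,m(\hat{\V q},t)\le2\sum_k\sum_{l\ne t(k)}W_{kl}+2\|\hat\blam-\blam^*\|^2 .
\]
It remains to check that $\Err(\hat{\V q})\le m(\hat{\V q},t)/\pi_{\min}$. If $t$ is a permutation, this holds because $\pi_{\min}\le1$. Otherwise $t$ omits some value $l$, so $m(\hat{\V q},t)\ge\pi_l^*\ge\pi_{\min}$, while $\Err(\hat{\V q})\le1$.
\end{proof}

\section{Proofs in Section \ref{sec:asy}}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
By Condition~\ref{cond}(a), the variables $\alpha^*_{ik}$, $Z_{ij}$ and $X_{ij}$ have uniformly bounded fourth moments. So do the averages $\bar X_i$, by Jensen's inequality. A product of any two of these variables thus has bounded variance. We use Markov's inequality to turn bounds on expectations into $O_p$ bounds; for example, $\|\balp^*\|_F^2=O_p(N)$.

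(i) The estimator $\hat\lambda_j$ is an average of $N$ independent products $X_{ij}\bar X_i$, so its variance is $O(1/N)$, uniformly in $j$. By \eqref{eq:model} and \eqref{eq:canonical}, its mean is $\lambda_j^*+\sigma_j^{*2}/P$. Hence $\E\|\hat\blam-\blam^*\|^2=O(P/N+1/P)$.

(ii) Each of the $P^2$ entries of $\M Z^\top\M Z$ is a sum of $N$ independent products and has variance $O(N)$. Since $\E\,\M Z^\top\M Z=N\diag(\sigma_1^{*2},\dots,\sigma_P^{*2})$,
\[
\|\M Z\|^2=\|\M Z^\top\M Z\|\le NM+\|\M Z^\top\M Z-\E\,\M Z^\top\M Z\|_F=O_p(N+P\sqrt N).
\]
Column $j$ of $\M U-\M Z$ is $(\lambda_j^*-\hat\lambda_j)\balp^*_{\cdot c_j^*}$, so (i) gives
\[
\|\M U-\M Z\|_F^2\le\|\balp^*\|_F^2\,\|\hat\blam-\blam^*\|^2=O_p(P+N/P).
\]
The claim follows from $\|\M U\|\le\|\M Z\|+\|\M U-\M Z\|_F$.

(iii) The formula for the divergence between two normal distributions gives
\[
H(\theta_0)=\frac{N}{2P}\|\hat\blam\|^2-P\sum_k\pi_k^*\log\pi_k^*+\frac{\|\V a\|_F^2}{2\rho_1}+\frac{NK}{2}\Big(\frac1{\rho_1P}-1+\log(\rho_1P)\Big).
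\]
We have $\|\hat\blam\|^2=O_p(P)$ by (i), and $\|\V a\|_F\le\|\balp^*\|_F$. The four terms are therefore $O_p(N)$, $O(P)$, $O_p(N)$ and $O(N\log P)$.

(iv) Fix $k\ne l$, and define the positive constants $p=\Prob\big(\chi_K^2\le b^2/(KM)\big)$ and $\delta=p\sqrt{B_3}/2$. Since $\|\bome^*\|\le KM$, we have $\Prob(\|\balp_i^*\|\le b)\ge p$. By Condition~\ref{cond}(b), the normal variable $\alpha^*_{ik}-\alpha^*_{il}$ has density at most $1/(2\sqrt{B_3})$, so $\Prob(|\alpha^*_{ik}-\alpha^*_{il}|<\delta)\le p/2$. Row $i$ of $\V a$ equals that of $\balp^*$ when $\|\balp_i^*\|\le b$. The $N$ independent events $\{|a_{ik}-a_{il}|\ge\delta\}$ thus have probability at least $p/2$ each. By Chebyshev's inequality, at least $Np/4$ of them occur with probability tending to one. The number of pairs $(k,l)$ is fixed, so (iv) holds with $\kappa=p\delta^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
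By Propositions~\ref{prop:det} and~\ref{prop:size},
\[
\Err(\hat{\V q})=O_p\left(\frac{N+P\sqrt N+P+N\log P}{NP}+\frac1N+\frac1{P^2}\right)=O_p\left(\frac1{\sqrt N}+\frac{\log P}{P}\right).\qedhere
\]
\end{proof}

\end{document}
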